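# A Dichotomy and a Square-Root Law for the Maximal-Clique Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Under strong inhibition, the stable states of Jagota's Hopfield-style network are the maximal cliques of a graph. We determine which constraint satisfaction problems can be mapped onto this machine, with hidden units allowed, so that its stable states encode all solutions and nothing else. If the constraint relations are preserved by a majority operation, linearly many units suffice, by a classical argument. We prove that in every other case some instances of size $n$ need $2^{n^{\Omega(1)}}$ units. The bound is unconditional and extends to connections of any fixed order.

We also show that the largest error-correcting code that $N$ units can hold without spurious states has $N^{\Theta(\log N)}$ words, even when recall may be approximate. Thus every good code of length $n$ needs $2^{\Omega(\sqrt n)}$ units, and some need only $2^{O(\sqrt n)}$. Finally, halving the inhibitory weight lets the same network store every satisfiable CNF formula with linearly many units.

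## 1 Introduction

A Hopfield network [14] consists of binary units joined by symmetric weights. It switches units so as to lower an energy function, and stops at a stable state. To use it as a memory or a problem solver, one chooses weights that make the desired objects stable. The difficulty is that other, *spurious*, states tend to become stable too.

Jagota [15] studied a version with two weight values whose stable states are the maximal cliques of a graph. He proposed it as a general machine onto which problems can be mapped. His transformations of CNF formulae and of finite languages both leave spurious states. In the first, every truth assignment extends to a stable state. In the second, storing *car*, *con* and *for* also stores *cor*. He obtained an exact correspondence for products of alphabets and asked for further cases. We study the general question: which problems can *any* transformation store in a small machine without spurious states?

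The string *cor* is the letter-by-letter majority of the other three. When there is exactly one unit for each position and symbol, closure under majority operations is known to govern the answer. This follows from the work of Baker and Pixley [1], Feder and Vardi [9], and Jeavons, Cohen and Cooper [16]. That theory gives no lower bound once extra units are allowed, and extra units can help a great deal. For example, they allow the strings of even parity to be stored in linear size (Section 2).

Several neighbouring questions have been studied. Dechter [8] considered the expressive power of hidden variables in binary constraint networks, where partial assignments may lead to dead ends. Bruck and Goodman [5] gave conditional limits on networks for NP-hard problems. Krebs et al. [19] studied languages generated by very shallow circuits, and Lovett and Viola [20] showed that bounded-depth circuits cannot sample good codes. Berkholz, Mengel and Wilhelm [3] proved a dichotomy for compiling constraints into decomposable circuits. Its boundary differs from ours, since 2-CNF is already hard there. Hillar and Tran [13] and Chaudhuri and Fiete [6] built large error-correcting memories from Hopfield networks with other weights.

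We prove the following.

1. **A dichotomy (Theorem 3).** For a finite set of relations on a finite domain, either the plain learning rule stores every satisfiable instance in linear size, or some instances need $2^{n^{\Omega(1)}}$ units under every transformation. For connections of order $r$, the dividing line is a near-unanimity operation of arity $r+1$.
2. **The capacity of the machine (Theorems 1 and 2).** For any fixed relative distance below $1/2$, the largest binary code that $N$ units can store has $N^{\Theta(\log N)}$ words.
3. **A separation (Corollary 3 and Theorem 4).** Some 3-CNF formulae need $2^{\Omega(\sqrt n)}$ units when the inhibitory weight is $-N$. Every satisfiable formula needs only linearly many when it is $-N/2$.

To our knowledge, no superpolynomial lower bound for an explicit language was previously known for this machine with hidden units.

### Outline

Section 2 defines the model. Section 3 determines its capacity for codes. Section 4 gives a framework for lower bounds and two hard families. Section 5 proves the dichotomy, using three quoted facts from universal algebra. Section 6 treats CNF formulae and weaker inhibition, and Section 7 concludes.

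## 2 Model

### Stable states

The network has $N$ units, which are the vertices of a graph. Adjacent units are joined by weight $1$. Distinct non-adjacent units are joined by an integer weight $\rho<0$, and we say that they *oppose* each other. There is a bias $0<w_0<1$. If $S$ is the set of units that are ON, the input to a unit $v$ is

$$\#\{\text{neighbours of }v\text{ in }S\}+\rho\cdot\#\{\text{opponents of }v\text{ in }S\}+w_0. \tag{1}$$

The state $S$ is *stable* if it consists of exactly the units with positive input. When $\rho\le -N$, one active opponent makes (1) negative, so the stable states are the maximal cliques. We assume this until Theorem 4. The *learning rule* of [15] stores a set of units by making them pairwise adjacent.

### Higher-order machines

Let $r\ge2$. A *machine of order $r$* is a set of units together with a family of *conflicts*, each a set of between $2$ and $r$ units. A *clique* is a set containing no conflict, and a *stable state* is a maximal clique. The stable states are the local minima of the energy

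$$E(S)=2\cdot\#\{\text{conflicts contained in }S\}-|S|.$$

Order $2$ gives the graph machine above.

### Storing a language

Let $D$ be a finite alphabet and $[n]=\{1,\dots,n\}$. Each unit carries a set of *labels* $(i,a)\in[n]\times D$. A unit without labels is hidden, and many units may carry the same label.

A set of units *reads $a$ at position $i$* if $(i,a)$ is the one and only label with first component $i$ that its members carry. It *spells* $x\in D^n$ if it reads $x_i$ at every position $i$.

**Definition 1** *A machine* stores *a nonempty language $L\subseteq D^n$ if every stable state spells a string of $L$, and every string of $L$ is spelled by a stable state. The least number of units in such a machine of order $r$ is $N_r(L)$.*

Several stable states may spell the same string, and we place no limit on the time needed to construct the machine. Allowing at most one label per unit would cost at most a factor $n$, since a unit can be split into twins.

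### Properties

We use one property repeatedly. **Every clique extends to a stable state.** In a machine storing $L$, the labels of any clique therefore all agree with a single string of $L$.

The model includes the local generators of [19]. Suppose $L$ is the range of a map whose $i$-th output is computed by a binary decision tree of depth $d$. Take the reachable leaves as units, labelled by their outputs, and join two leaves if some input reaches both. Pairwise consistent partial inputs are jointly consistent, so this graph stores $L$. Hence $N_2(L)\le n2^d$.

For example, the cyclic sums $x_i=y_i\oplus y_{i+1}$ give a machine with $4n$ units for even parity. With one unit per label and $n\ge3$, the learning rule would instead store all $2^n$ strings.

## 3 Error-correcting codes

A code $C\subseteq D^n$ has *relative distance* $\delta$ if distinct words differ in at least $\delta n$ positions. A family of codes is *good* if $\delta>0$ is fixed and $|C|=2^{\Omega(n)}$. All machines in this section are graphs.

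### An upper bound on capacity

A memory is often allowed to make a few errors in recall, so we prove the bound in that setting.

**Definition 2** *A state is* $\varepsilon$-close *to $x$ if it reads $x_i$ at all but at most $\varepsilon n$ positions $i$. A graph* $\varepsilon$-stores *$L$ if every stable state is $\varepsilon$-close to a string of $L$, and every string of $L$ has an $\varepsilon$-close stable state.*

**Theorem 1** *Let $C$ have relative distance $\delta\le1$, let $0\le\varepsilon<\delta/2$, and put $\gamma=\delta-2\varepsilon$. If a graph with $N$ units $\varepsilon$-stores $C$, then*

$$|C|\le N^{\,1+\gamma^{-2}\ln N}.$$

**Proof:** We give each word a short *cue* and show that different words get different cues. Write "close" for "$\varepsilon$-close".

Fix $x\in C$ and a stable state $B$ close to it. Let $P$ be the set of positions $i$ at which $B$ reads $x_i$. For $i\in P$, choose $b_i\in B$ carrying $(i,x_i)$. Call a unit *heavy* if it opposes $b_i$ for at least $\gamma^2n$ indices $i\in P$.

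Draw $t=\lfloor\gamma^{-2}\ln N\rfloor+1$ independent uniform indices from $P$. A given heavy unit opposes none of the corresponding $b_i$ with probability at most $e^{-\gamma^2t}<1/N$. So there is a sequence $S_x$ of $t$ units of $B$ such that every heavy unit opposes one of them. This is the cue of $x$.

Suppose $S_x=S_y$ for some $y\ne x$. Then some stable state close to $y$ contains $S_x$. Among these states choose $A$ with $|A\cap B|$ largest. Since $A$ is a clique containing $S_x$, it has no heavy unit.

Let $P'$ be the set of positions $j$ at which $A$ reads $y_j$, and choose $a_j\in A$ carrying $(j,y_j)$. Put

$$I=\{i\in P\cap P':x_i\ne y_i\}.$$

Then $|I|\ge\gamma n$, and $b_i\notin A$ for $i\in I$. There are fewer than $\gamma^2n^2$ pairs $(i,j)\in I\times P'$ for which $b_i$ opposes $a_j$. Hence some $i\in I$ lies in fewer than $\gamma n$ such pairs.

Remove the opponents of $b_i$ from $A$, add $b_i$, and extend to a stable state $A'$. No unit of $B$ opposes $b_i$, so

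$$A'\supseteq(A\cap B)\cup\{b_i\}.$$

Also, $A'$ carries $(j,y_j)$ for more than $(1-\varepsilon-\gamma)n$ positions $j$. It is close to some word of $C$. That word agrees with $y$ in more than $(1-2\varepsilon-\gamma)n=(1-\delta)n$ positions, so it is $y$.

Thus $A'$ is close to $y$, contains $S_x$, and meets $B$ in more units than $A$ does. This contradicts the choice of $A$. The cues are therefore distinct, and $|C|\le N^t$. □

**Remark:** Identifying an object by a small random sample is a familiar idea. Balcan et al. [2] use it to count well-separated communities in a graph. The exchange step above is what handles errors in recall.

### A matching construction

Give $\mathbb F_2^{2s}$, $s\ge2$, a nondegenerate alternating form $\langle\cdot,\cdot\rangle$. A *Lagrangian* is a subspace $\Lambda$ with $\Lambda^\perp=\Lambda$, so it has dimension $s$. We use the following standard facts [23]. Every set of pairwise orthogonal vectors lies in a Lagrangian. The number of Lagrangians is

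$$g_s=\prod_{j=1}^s(2^j+1),\qquad 2^{s^2/2}\le g_s\le2^{2s^2}.$$

Exactly $g_{s-d}$ of them contain $d$ given independent, pairwise orthogonal vectors.

The Lagrangians are thus the maximal cliques of the orthogonality graph. To turn them into strings, we need questions about $\Lambda$ for which either answer is certified by a single vector of $\Lambda$.

A *probe* is a pair $(K,u)$, where $K$ is a Lagrangian and $u$ is a vector. We say $\Lambda$ *passes* the probe if $u\in\Lambda+K$. A *yes-witness* is a vector of $u+K$. A *no-witness* is a vector $w\in K$ with $\langle w,u\rangle=1$. Since $(\Lambda+K)^\perp=\Lambda\cap K$,

$$\begin{aligned}\Lambda\text{ passes}&\iff\Lambda\text{ contains a yes-witness},\\ \Lambda\text{ fails}&\iff\Lambda\text{ contains a no-witness}.\end{aligned} \tag{2}$$

In particular, no vector is a witness of both kinds.

**Lemma 1** *Let $\Lambda\ne\Lambda'$ be Lagrangians. A uniformly random probe is passed by exactly one of them with probability at least $1/160$.*

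**Proof:** Put $h=2^{s-1}$ and choose $h$ vectors of $\Lambda'\setminus\Lambda$. Each lies in $K$ with probability $1/(2h+1)$. Each pair lies in $K$ with probability $1/((2h+1)(h+1))$. By Bonferroni's inequality, at least one lies in $K$ with probability at least

$$\frac h{2h+1}\Big(1-\frac{h-1}{2(h+1)}\Big)\ge\frac16.$$

The expectation of $|\Lambda\cap K|-1$ is less than $1$, so $|\Lambda\cap K|\ge16$ with probability at most $1/15$.

Hence, with probability at least $1/10$, we have $\dim(\Lambda\cap K)\le3$ and there is a vector $w\in(\Lambda'\cap K)\setminus\Lambda$. Given such a $K$, the vector $u$ is orthogonal to $\Lambda\cap K$ but not to $w$ with probability at least $1/16$. Then $\Lambda$ passes and $\Lambda'$ fails. □

**Theorem 2** *Fix $0<\delta<1/2$. For all large $n$ there is a code $C\subseteq\{0,1\}^n$ of relative distance $\delta$ with $|C|=2^{\Omega(n)}$ and $N_2(C)=2^{O(\sqrt n)}$.*

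**Proof:** Put $\kappa=(1/2-\delta)/2$ and $s=\lfloor\kappa\sqrt n/2\rfloor$. Choose a constant $t$ with

$$\tfrac12\big(1-(1-1/160)^t\big)\ge\delta+\kappa.$$

Draw a uniform probe, and then with probability $1/2$ replace $u$ by $0$, in which case every Lagrangian passes. By Lemma 1, the resulting probe distinguishes two given Lagrangians with some probability $\theta\in[1/320,1/2]$.

Draw $t$ such probes for each position $i$, all independently. Let $x(\Lambda)_i$ be the parity of the number of these probes that $\Lambda$ passes. For $\Lambda\ne\Lambda'$, the strings $x(\Lambda)$ and $x(\Lambda')$ differ at each position independently, with probability

$$\tfrac12\big(1-(1-2\theta)^t\big)\ge\delta+\kappa.$$

By Hoeffding's inequality, their distance is below $\delta n$ with probability at most $e^{-2\kappa^2n}$. There are at most $g_s^2\le2^{\kappa^2n}$ pairs. So some choice of probes gives a code $C=\{x(\Lambda)\}$ of relative distance $\delta$ with $g_s=2^{\Omega(n)}$ words.

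The units are the $t$-tuples of pairwise orthogonal vectors, so there are at most $2^{2st}$ of them. Two units are adjacent if all their entries are orthogonal. The maximal cliques are exactly the sets $\Lambda^t$.

Give $(v_1,\dots,v_t)$ the label $(i,b)$ if each $v_j$ is a witness for the $j$-th probe of position $i$, and $b$ is the parity of the number of yes-witnesses. By (2), $\Lambda^t$ spells $x(\Lambda)$. □

Theorems 1 and 2 together give the capacity.

**Corollary 1** *Fix $0<\delta<1/2$ and $0\le\varepsilon<\delta/2$. The largest binary code of relative distance $\delta$, of any length, that a graph with at most $N$ units can $\varepsilon$-store has $N^{\Theta(\log N)}$ words.*

## 4 General Lower Bound Framework

Fix an order $r\ge2$. Constants may depend on $r$.

**Definition 3** *Let $\mathcal K$ be a family of subsets of a finite set $X$. A* realisation *of $\mathcal K$ is a machine of order $r$ in which each unit $v$ has one* tag *$\tau(v)\in X$, such that*

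$$\mathcal K=\{\tau(S):S\text{ is a clique}\}.$$

### Transformation by tests

A *test of width $s$* is a property of strings determined by a fixed nonempty set of at most $s$ positions.

**Lemma 2** *Let $L$ be a nonempty language, and let each $z\in X$ be assigned a test of width $s$. Let $\mathcal K$ consist of the sets $Z\subseteq X$ such that some string of $L$ passes all the tests of $Z$. Then $\mathcal K$ has a realisation with at most $|X|\,N_r(L)^s$ units.*

**Proof:** Take a smallest machine storing $L$. The new units are the pairs $(z,Q)$, where $Q$ is a clique of at most $s$ old units that reads a symbol at each position of test $z$, and these symbols pass the test. The tag of $(z,Q)$ is $z$.

A set of between $2$ and $r$ new units is a conflict if the union of their sets $Q$ is not a clique. An old conflict inside any union of sets $Q$ is covered by at most $r$ of them, and not by one alone. So an arbitrary set of new units is a clique exactly when the union of its sets $Q$ is a clique.

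Such a union extends to a stable state, whose string passes all the tests concerned. Conversely, suppose $x\in L$ passes the tests of $Z$. A stable state spelling $x$ contains a suitable $Q$ for each $z\in Z$, and these give a clique with tag set $Z$. □

### Partial codewords

The next lemma adapts the sampling argument of Katz and Trevisan [18] for locally decodable codes.

**Lemma 3** *Fix $R,\delta>0$. Let $C\subseteq\Sigma^\ell$ have relative distance $\delta$ and at least $e^{R\ell}$ words. Let $\mathcal K_C$ consist of all subsets of the sets $\{(i,x_i):i\in[\ell]\}$, $x\in C$. If $\mathcal K_C$ has a realisation with $N$ units, then $\ln(4N)=\Omega(\ell^{1/r})$.*

**Proof:** For $x\in C$, choose a clique $A_x$ consisting of one unit with each tag $(i,x_i)$. Put

$$p=\Big(\frac{(r-1)\ln(4N)}{\delta\ell}\Big)^{1/(r-1)}.$$

If $p\ge1$, the conclusion is immediate, so assume $p<1$.

Call a unit $u$ *wrong for $x$* if its tag is $(i,a)$ with $a\ne x_i$. For such a unit, take a maximal family of disjoint sets $Q\subseteq A_x$ for which $Q\cup\{u\}$ is a conflict. Let $U$ be their union.

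By maximality, $(A_x\setminus U)\cup\{u\}$ is a clique. Its tags belong to a word other than $x$ that agrees with $x$ in at least $\ell-|U|$ positions. Hence $|U|\ge\delta\ell$, and the family has at least $\delta\ell/(r-1)$ members.

Form $S_x$ by keeping each unit of $A_x$ independently with probability $p$. The probability that $S_x\cup\{u\}$ is a clique is at most

$$(1-p^{r-1})^{\delta\ell/(r-1)}\le\frac1{4N}.$$

Also, $|S_x|>2p\ell$ with probability at most $1/2$. So we can fix $S_x$ of size at most $2p\ell$ such that no clique contains both $S_x$ and a unit wrong for $x$.

If $y\ne x$, then $A_y$ contains a unit wrong for $x$, so $S_y\ne S_x$. Counting the possible sets $S_x$ gives $R\ell\le2p\ell\ln(N+1)$. Substituting for $p$,

$$(\ln 4N)^r\ge(R/2)^{r-1}\,\frac{\delta\ell}{r-1}.\qquad\square$$

### Sets without a zero sum

Let $\mathcal Z_q$ be the family of subsets of $\mathbb Z_q$ that contain no $r+1$ distinct elements with sum $0$. This family has no distance to exploit. Instead we condition on a few units of a random clique, so that the remaining units become nearly independent. This device is due to Montanari [21] and to Raghavendra and Tan [22].

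We write $H$ for entropy and $\mathrm{KL}$ for relative entropy, both with natural logarithms.

**Lemma 4** *If $q$ is large and $\mathcal Z_q$ has a realisation with $N$ units, then $\ln N=\Omega(q^{1/(2r)})$.*

**Proof:** Every singleton lies in $\mathcal Z_q$, so $N\ge q\ge3$. Put

$$k=r+1,\qquad \eta=\frac1{16k^2},\qquad m=\big\lfloor(\eta q/4)^{1/r}\big\rfloor,\qquad J=\Big\lceil\frac{r\ln N}\eta\Big\rceil.$$

It suffices to prove $Jr\ln N>\eta m$, since this gives $\ln^2N=\Omega(q^{1/r})$. Suppose instead that

$$Jr\ln N\le\eta m. \tag{3}$$

In particular, $Jr<m$. We will find a clique with $k$ distinct tags that sum to zero.

*Part 1: a random clique.* Let $(X_1,\dots,X_m)$ be uniform among the sequences of distinct elements whose underlying set lies in $\mathcal Z_q$. When such a sequence is built from left to right, at most $2m^r\le\eta q/2$ values are excluded at each step. Therefore

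$$H(X_1,\dots,X_m)\ge m\ln q-\eta m. \tag{4}$$

For each $m$-element set in $\mathcal Z_q$, fix a clique consisting of one unit with each tag in the set. Let $U_j$ be the unit with tag $X_j$ in the clique fixed for $\{X_1,\dots,X_m\}$. The distribution of $(U_1,\dots,U_m)$ is invariant under permutations of the indices.

*Part 2: conditioning.* Put $h_t=H(U_{t+1}\mid U_1,\dots,U_t)$. By the symmetry just noted, $\ln N\ge h_0\ge h_1\ge\dots\ge0$. So some $t\in\{0,r,\dots,(J-1)r\}$ satisfies

$$h_t-h_{t+r}\le\frac{\ln N}J\le\frac\eta r.$$

Put $W=(U_1,\dots,U_t)$. Given $W=w$, let $\mu_w$ be the law of $U_{t+1}$, let $\nu_w$ be the law of $X_{t+1}$, and let $P_w$ be the joint law of $U_{t+1},\dots,U_{t+r}$. Each marginal of $P_w$ is $\mu_w$, so

$$\mathbb E\,\mathrm{KL}(P_W\,\|\,\mu_W^{\otimes r})=rh_t-(h_t+\dots+h_{t+r-1})\le\eta.$$

The variable $W$ determines $X_1,\dots,X_t$, and $H(W)\le t\ln N\le\eta m$ by (3). Hence

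$$H(X_1,\dots,X_m)\le\eta m+m\,H(X_{t+1}\mid W).$$

Together with (4), this gives $\mathbb E\,\mathrm{KL}(\nu_W\,\|\,\text{uniform})\le2\eta$.

Fix $w$ for which the two relative entropies sum to at most $3\eta$. This has two consequences.

(a) The law $P_w$ is supported on cliques, and $\mathrm{KL}(P\|Q)\ge-\ln Q(\operatorname{supp}P)$ always holds. So $r$ independent samples from $\mu_w$ form a clique with probability at least $1-3\eta$.

(b) By Pinsker's inequality, there is a random pair $(Y,V)$ in which $Y$ is uniform on $\mathbb Z_q$, the unit $V$ has law $\mu_w$, and $\Pr[\tau(V)\ne Y]\le\sqrt{3\eta/2}$.

*Part 3: a forbidden clique.* Choose $(Y_1,\dots,Y_k)$ uniformly subject to $\sum_jY_j=0$. Given these values, choose $V_1,\dots,V_k$ independently, with $V_j$ distributed as $V$ conditioned on $Y=Y_j$.

Any $r$ of the $Y_j$ are independent and uniform. So any $r$ of the $V_j$ are independent with law $\mu_w$. With probability at least

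$$1-3k\eta-k\sqrt{3\eta/2}-\binom k2\frac1q>0,$$

every $r$ of the $V_j$ form a clique, each $V_j$ has tag $Y_j$, and the $Y_j$ are distinct.

Conflicts have at most $r$ members, so all $k$ units then form a clique. Its tag set is not in $\mathcal Z_q$, a contradiction. □

## 5 Constraint Satisfaction Problems

Let $\Gamma$ be a finite set of relations on $D$. A *$\Gamma$-formula* is a conjunction of constraints, each applying a relation of $\Gamma$ to a tuple of variables. Its *size* is the number of variables plus the number of constraints. For a satisfiable formula $\varphi$, we write $N_r(\varphi)$ for $N_r$ of its set of solutions.

A *polymorphism* of $\Gamma$ is an operation on $D$ that preserves every relation of $\Gamma$ when applied coordinatewise. It then preserves the solution set of every $\Gamma$-formula. An operation of arity at least $3$ is a *near-unanimity* operation if it returns $a$ whenever at most one argument differs from $a$. A ternary one is a *majority* operation.

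### Algebraic facts

Let $\mathbf A$ be the algebra on $D$ whose operations are the *idempotent* polymorphisms of $\Gamma$, those satisfying $f(a,\dots,a)=a$. Call a relation *invariant* if these operations preserve it.

A *$k$-cube term* is a term of arity $2^k-1$ that, applied coordinatewise to the tuples of $\{x,y\}^k$ other than $(x,\dots,x)$, returns $(x,\dots,x)$ for all $x,y$. We quote three results.

**Fact 1** (Berman et al. [4]) *Let $k\ge3$. A variety with a $k$-cube term is congruence modular. If it is also congruence distributive, it has a near-unanimity term of arity $k$.*

**Fact 2** (Jónsson [17]; Freese and McKenzie [10]) *A variety is congruence distributive if its free algebra on three generators has a distributive congruence lattice. In a congruence modular variety, the commutator distributes over joins and lies below the meet. In such a variety, every abelian algebra is polynomially equivalent to a module (Herrmann's theorem).*

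**Fact 3** (Geiger [12]) *Every nonempty invariant relation is definable from $\Gamma$, equality and the constraints $y=d$ ($d\in D$), using conjunction and existential quantification.*

The next lemma is a standard consequence of the first two facts. A related division into cases is used in property testing [7].

**Lemma 5** *Suppose $\Gamma$ has no near-unanimity polymorphism of arity $k\ge3$. Then one of the following holds for some $e\ge1$.*

1. *There are $a,b\in D^e$ and an invariant relation $T\subseteq(D^e)^k$ that omits $(a,\dots,a)$ and contains every other tuple of $\{a,b\}^k$.*
2. *There are a set $B\subseteq D^e$ and a map $\pi$ from $B$ onto a nontrivial abelian group $M$ such that*
$$T=\{(u,v,w)\in B^3:\pi(u)+\pi(v)=\pi(w)\}$$
*is invariant.*

**Proof:** Suppose $\mathbf A$ has no $k$-cube term. Let $a,b\in D^{D^2}$ be the two projections. Let $T$ be the subalgebra generated by the tuples of $\{a,b\}^k$ other than $(a,\dots,a)$. A term producing $(a,\dots,a)$ from these generators would be a cube term. So case 1 holds.

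Suppose $\mathbf A$ has a $k$-cube term. By Fact 1, its variety is congruence modular but not congruence distributive. By Fact 2, the free algebra $\mathbf F\le\mathbf A^{D^3}$ on three generators has a modular, non-distributive congruence lattice. Thus it has congruences $\gamma_1,\gamma_2,\gamma_3$ with all pairwise meets equal to $\alpha$ and all pairwise joins equal to $\beta$, where $\alpha<\beta$. Now

$$[\beta,\beta]=[\gamma_1\vee\gamma_2,\ \gamma_1\vee\gamma_3]\le\gamma_1\vee(\gamma_2\wedge\gamma_3)=\gamma_1.$$

By symmetry $[\beta,\beta]\le\gamma_2$, so $[\beta,\beta]\le\alpha$.

Let $B$ be a $\beta$-class containing more than one $\alpha$-class. By idempotence it is a subalgebra. The quotient $M=B/\alpha$ is abelian, so it is polynomially equivalent to a module. Its operations are affine maps that fix $0$, and hence they preserve the relation $u+v=w$. Case 2 holds with $\pi$ the quotient map. □

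### The dichotomy

**Theorem 3** *Let $r\ge2$, and let $\Gamma$ be a finite set of relations on a finite set $D$.*

1. *If $\Gamma$ has a near-unanimity polymorphism of arity $r+1$, then every satisfiable $\Gamma$-formula $\varphi$ with $n$ variables has $N_r(\varphi)\le|D|\,n$.*
2. *Otherwise there is $c>0$ such that, for all large $n$, some satisfiable $\Gamma$-formula $\varphi$ of size at most $n$ has*
$$N_r(\varphi)\ge\exp\big(c\,n^{1/(2r^2)}\big).$$

**Proof:**

*Part 1.* This is the argument of Baker and Pixley [1]. Identify each solution $x$ with the set $\{(i,x_i):i\in[n]\}$. The units are the pairs that occur in some solution, each labelled by itself. A set of between $2$ and $r$ units is a conflict if no solution contains it. For $r=2$, this is the graph that the learning rule builds from the solutions.

We show by induction on $|S|$ that every clique $S$ lies in a solution. For $|S|\le r$ this holds by construction. Otherwise choose distinct $s_0,\dots,s_r\in S$ and solutions $x^j\supseteq S\setminus\{s_j\}$. Apply the near-unanimity operation to $x^0,\dots,x^r$. Each member of $S$ lies in at least $r$ of these solutions, so it lies in the resulting solution.

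Every solution is a clique, and no solution contains another. The maximal cliques are therefore exactly the solutions.

*Part 2.* Take $e$ and $T$ from Lemma 5 with $k=r+1$. A *block* is a tuple of $e$ variables. We first show how to pass from $T$ to $\Gamma$.

Let $\psi$ be a satisfiable conjunction of $T$-constraints on disjoint blocks. Replace each constraint by its definition from Fact 3, with fresh variables in place of the quantified ones. Add one variable $c_d$ for each $d\in D$, and replace each constraint $y=d$ by $y=c_d$. Remove the equalities by identifying variables.

The result is a satisfiable $\Gamma$-formula $\varphi$ whose size is linear in that of $\psi$. Its solutions with $c_d=d$ for all $d$ project exactly onto the solutions of $\psi$.

Now suppose we have tests on $\psi$, indexed by $X$, each depending on a single block. Let $\mathcal K$ be the family they define, as in Lemma 2. Add to every test the requirement that $c_d=d$ for all $d$. The new tests have width $e+|D|$ and define the same family from $\varphi$. Hence

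$$\mathcal K\text{ has a realisation with at most }|X|\,N_r(\varphi)^{e+|D|}\text{ units.} \tag{5}$$

*Case 1 of Lemma 5.* Take a block $y_z$ for each $z\in\mathbb Z_q$. For each set of $r+1$ distinct elements with sum $0$, impose $T$ on the corresponding blocks, in any order. This formula has size $O(q^r)$. Let test $z$ be "$y_z=a$".

If $Z\in\mathcal Z_q$, then setting $y_z=a$ on $Z$ and $y_z=b$ elsewhere gives a solution. If $Z\notin\mathcal Z_q$, no solution passes all the tests of $Z$. So $\mathcal K=\mathcal Z_q$. By (5) and Lemma 4,

$$\ln N_r(\varphi)=\Omega(q^{1/(2r)}).$$

Take $q$ to be a sufficiently small constant multiple of $n^{1/r}$.

*Case 2 of Lemma 5.* Let $p$ be a prime dividing $|M|$. Then $M_p=\{u\in M:pu=0\}$ is a nonzero vector space over $\mathbb F_p$. By the Gilbert–Varshamov bound, there is $\delta>0$ such that for all large $\ell$ some $\lfloor\ell/2\rfloor\times\ell$ matrix $P$ over $\mathbb F_p$ has every set of at most $\delta\ell$ columns independent. The code

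$$C=\{x\in M_p^\ell:Px=0\}$$

has relative distance $\delta$ and at least $2^{\ell/2}$ words.

Using variables for partial sums, write the conditions $px_i=0$ and $Px=0$ as $O(\ell^2)$ equations $u+v=w$ over $M$. Here $u=0$ is written as $u+u=u$. Replace each variable by a block and each equation by $T$. Let $y_i$ be the block for $x_i$.

For $(i,g)\in[\ell]\times M$, take the test "$y_i\in B$ and $\pi(y_i)=g$". Since $\pi$ is onto, these tests define $\mathcal K_C$. By (5) and Lemma 3,

$$\ln N_r(\varphi)=\Omega(\ell^{1/r}).$$

Take $\ell$ to be a sufficiently small constant multiple of $\sqrt n$. This gives $\Omega(n^{1/(2r)})$, which is more than required. □

**Remark:** On $D=\{0,1\}$, the relations preserved by majority are those definable in 2-CNF. So 2-CNF is the exact limit of the graph machine among Boolean constraint problems. Horn 3-CNF and linear equations in three variables each need superpolynomially many units, although both problems can be solved in polynomial time.

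## 6 CNF Problems

### Lower bounds

For particular formulae, the preceding results give better exponents. The first corollary shows that hidden units cannot efficiently replace even one extra order of connection.

**Corollary 2** *Let $\varphi$ have variables $y_z$, $z\in\mathbb Z_n$, and a clause $\bigvee_{z\in Z}\bar y_z$ for each set $Z$ of $r+1$ distinct elements with sum $0$. Then*

$$N_{r+1}(\varphi)\le2n\qquad\text{and}\qquad N_r(\varphi)\ge\exp\big(\Omega(n^{1/(2r)})\big).$$

**Proof:** For the upper bound, use units $(z,0)$ and $(z,1)$. The conflicts are these pairs and the sets $\{(z,1):z\in Z\}$, one for each clause. A clique that misses position $z$ can always take $(z,0)$, so the maximal cliques are the solutions.

For the lower bound, apply Lemma 2 to the tests "$y_z=1$", and then apply Lemma 4. □

**Corollary 3** *There are $\varepsilon>0$ and satisfiable 3-CNF formulae of arbitrarily large size $n$ such that every graph that $\varepsilon$-stores their solutions has $2^{\Omega(\sqrt n)}$ units.*

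**Proof:** Gallager [11] showed that there are good binary codes of length $\ell$ defined by $O(\ell)$ parity checks of bounded length. With variables for partial sums, the checks become a 3-CNF formula of size $n=O(\ell)$.

Take a graph that $\varepsilon$-stores its solutions, and erase the labels of the partial sums. The graph now $O(\varepsilon)$-stores the code. For small $\varepsilon$, Theorem 1 applies. □

### Mapping CNF to a network with weaker inhibition

Jagota [15] also considered values of $\rho$ closer to zero, and found that several properties of the clique case fail there. We show that this regime can store far more.

**Theorem 4** *Every satisfiable CNF formula with $n$ variables and $m$ clauses is stored, in the sense of Definition 1, by a network (1) with $N=14n+2m+10$ units and $\rho=-N/2$.*

**Proof:** After renaming literals, we may assume that the all-zero assignment is a solution. We describe the graph by listing the pairs that oppose each other.

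- The *main* units are $z$, $z'$, and $x_i,\bar x_i,o_i$ for $i\in[n]$. The unit $x_i$ opposes $\bar x_i$ and $o_i$.
- Each main unit has a *companion*, which opposes it and nothing else.
- For each clause, a *guard* opposes $z$ and the literals of the clause.
- For each $i$, a guard opposes $x_i$, $z$ and $z'$.
- One last guard opposes $z$ and $z'$.

These are $N/2$ units. Add $N/2$ *padding* units that oppose nothing. Give $x_i$ the label $(i,1)$ and $o_i$ the label $(i,0)$. All other units are hidden.

A padding unit always has positive input. When all padding units are ON, any other unit has between $N/2$ and $N-1$ active neighbours. By (1), a state is therefore stable exactly when it consists of the units with at most one active opponent.

In a stable state all companions are ON. So a main unit is ON exactly when its other opponents are all OFF. This has two consequences. First, exactly one of $x_i,o_i$ is ON, so the state spells an assignment. Second, if a main unit is ON, then every guard opposing it is OFF and must have a second active opponent.

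If no $x_i$ is ON, the state spells the all-zero solution. Suppose some $x_i$ is ON. The guard for $i$ shows that $z$ or $z'$ is ON, and the last guard shows that both are. The guard of each clause then shows that a literal of that clause is ON. An active literal is true in the assignment spelled, because $x_j$ and $\bar x_j$ are never both ON. So the state spells a solution.

Conversely, take any solution. Switch ON the padding units, the companions, $z$, $z'$, the true literals, and the units $o_i$ of the false variables. Each of these has at most one active opponent. Each guard has at least two. Each remaining main unit is opposed by its companion and by an active main unit. The state is stable and spells the solution. □

**Remark:** The construction uses one known solution, so it is not an algorithm for satisfiability. The lower bounds allow unlimited preprocessing, so the comparison with Corollary 3 is on equal terms.

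## 7 Conclusion

We have classified the constraint problems over a finite set of relations that the Maximal-Clique Machine can store in polynomial size without spurious states. They are exactly those with a majority polymorphism, and for these the original learning rule already suffices. Hidden units help with individual languages, but add no problem to this list. The same holds at order $r$, with near-unanimity operations of arity $r+1$.

As an error-correcting memory without spurious states, the graph machine holds $\Theta(\log^2N)$ bits. Theorem 4 shows that the obstruction to storing formulae disappears once an active unit may tolerate a single active opponent.

We do not claim that the exponent in Theorem 3 is optimal. For 3-CNF on the graph machine, the worst case lies between $2^{\Omega(\sqrt n)}$ and the trivial bound $2^n$. Theorem 2 shows that an argument using only the rate and distance of a code cannot close this gap. We expect the upper end to be correct.

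**Conjecture 1** *There are satisfiable 3-CNF formulae $\varphi$ of arbitrarily large size $n$ with $N_2(\varphi)=2^{\Omega(n)}$.*
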